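# OPTIMAL SET SIZE FOR CONFORMAL PREDICTION UNDER ARBITRARY DATA POISONING ATTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified defenses for Conformal Prediction (CP) keep the true label in the prediction set when training and calibration data are poisoned, but it has not been known how large their sets must be. We determine this price in two settings. First, suppose a CP method returns at most $s$ labels from $n$ clean samples, with a given miscoverage. For every size cap and all positive rates of insertion and deletion, we find the exact large-sample minimax miscoverage over all deterministic defenses. For large $s$, deleting a fraction $r$ of the data multiplies the miscoverage by $(1-r)^{-n}$, and inserting a fraction $a$ multiplies the size by $(1+\frac{a}{1-r})^n$. Every such defense must also pay the trade-off of threshold voting: a factor $\alpha$ in size against $\frac{\alpha}{\alpha-1}$ in miscoverage. Second, for models described by $d$ bits, we determine the logarithm of the optimal size inflation up to constants, for all sample sizes and budgets. Deletions force sizes exponential in $d$. Insertions force sizes exponential only in $\sqrt d$, even when most of the data are inserted.

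## 1 INTRODUCTION

Conformal Prediction (CP) (Vovk et al., 2005) turns a trained model and a calibration set into a set of labels that contains the truth with a prescribed probability. Its usefulness depends on both coverage and set size, and data poisoning can damage both (Li et al., 2024; Scholten & Günnemann, 2025).

Two recent defenses, RPS (Scholten & Günnemann, 2025) and `JointCP` (Anonymous, 2026), certify CP against poisoning of the training and calibration data. Both split the data, fit many predictors, and vote. `JointCP` keeps a label when a fraction $1/\alpha$ of the voters does. Each round of voting multiplies its miscoverage bound by $\alpha/(\alpha-1)$, and the bound is void before the number of poisoned training samples reaches the number of splits. Size is certified only after the fact, one label at a time. In the reported experiments it grows to the whole label space.

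These losses could belong to the methods or to the problem itself. We therefore ask: *how small can a prediction set be if its coverage is certified against poisoning?*

**(Model-agnostic guarantees).** Given any base CP method, `VoteCP` returns the labels with the most votes over all subsamples. Its analysis is short and follows known arguments for bagging. Our first main result is a converse against *all* deterministic defenses, including those designed for the task and those that do not vote. It identifies the minimax certified miscoverage exactly. `VoteCP` attains this value as the base set size grows.

**(Model-specific guarantees).** Consider $2^d$ models that each output at most $s$ labels, $N$ clean samples, and a target miscoverage $\epsilon$. Our second main result is that the optimal size $S$ against $c_{del}$ deletions and $c_{add}$ insertions satisfies

$$1+\log_2\frac Ss\;\asymp\;1+\min\left\{d,\ \frac{d\,(c_{del}+1)}{\epsilon N}+\sqrt{d\log_2\Big(1+\frac{c_{add}}{\epsilon N}\Big)}\right\}.$$

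A new defense, `WalkCP`, attains this size. The lower bound already holds for linear models with binary weights.

In summary:

- We find the exact minimax trade-off between certified coverage and set size.
- We prove a square-root law for insertions, which separates them from deletions.
- We show that certifying labels one at a time is equivalent to treating every insertion and deletion as a modification. This can raise the size from $2^{\Theta(\sqrt d)}$ to $2^{\Theta(d)}$.

## 2 BACKGROUND AND PROBLEM SETUP

### 2.1 Conformal Prediction (CP)

Samples $z=(x,y)$ lie in $\mathbb X\times\mathbb Y$, with $\mathbb X$ countable and $\mathbb Y$ finite. Datasets are multisets. The clean dataset $\mathbb D$ pools the training and calibration data and has $N$ samples. These and the test sample $z^{te}=(x^{te},y^{te})$ are exchangeable. All our lower bounds use i.i.d. data. A predictor *covers* $(x,y)$ if its set at $x$ contains $y$, and otherwise *misses* it.

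An *$(n,s)$ base predictor* is a deterministic map $A$ from an ordered $n$-tuple $T$ of samples and an input $x$ to a set $A(T,x)$ of at most $s$ labels. Its *miscoverage* is $\Pr[y^{te}\notin A(T,x^{te})]$ for clean $T$.

Split CP is an example. It trains on part of $T$, calibrates on the rest, and returns the empty set whenever its set would exceed $s$ labels. Its miscoverage is at most the significance level plus the probability of such an oversized set.

### 2.2 Threat Model

**Adversary:**

- **Adversary knowledge.** The adversary knows the defense, the clean data and the test sample.
- **Adversary capability.** It deletes at most $c_{del}$ samples and inserts at most $c_{add}$ arbitrary samples, anywhere in the training or calibration data. A modification costs one of each. We write $\mathcal B(\mathbb D)$ for the set of reachable datasets.
- **Adversary objective.** It tries to exclude the true label or to enlarge the set.

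**Defender:** A *defense* is a deterministic map $(\mathbb D',x)\mapsto\mathbb C(\mathbb D',x)\subseteq\mathbb Y$. We judge it by two quantities.

- **Size.** It has *size* $S$ if $|\mathbb C(\mathbb D',x)|\le S$ for all $\mathbb D'$ and $x$.
- **Certified miscoverage.** This is $\mathrm{Err}(\mathbb C)=\Pr\big[\exists\,\mathbb D'\in\mathcal B(\mathbb D):\ y^{te}\notin\mathbb C(\mathbb D',x^{te})\big]$.

## 3 VOTECP AND WALKCP: DEFENDING WITH THE SMALLEST POSSIBLE SETS

### 3.1 Overview

Both defenses score a label by its support among predictors fitted to short sequences of samples. A deletion destroys clean sequences, and the adversary can choose to destroy the informative ones. An insertion leaves every clean sequence in place and only dilutes its vote. Dilution can be offset by returning more labels. A disjoint partition loses this distinction, because one inserted sample can spoil a whole split.

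### 3.2 The Two Defenses

`VoteCP` takes an $(n,s)$ base predictor $A$ and an integer $S\ge1$.

**(1) Train and calibrate on all subsamples.** Run $A$ on every ordered $n$-tuple drawn from $\mathbb D'$ without replacement.

**(2) Prediction set construction.** Each tuple $T$ votes for the labels in $A(T,x)$. Return the $S$ labels with the most votes, breaking ties in a fixed order.

`WalkCP` takes a level $\epsilon$, the budgets, and a class $\mathcal H$ of at most $2^d$ models. Here $d\ge1$ is an integer, and each model maps an input to at most $s$ labels. Define

$$\Gamma=\min\left\{d,\ \frac{d(c_{del}+1)}{\epsilon N}+\sqrt{d\log_2\Big(1+\frac{c_{add}}{\epsilon N}\Big)}\right\},\tag{1}$$

$$m=\frac{\epsilon(N+1)}8,\qquad \lambda=\log_2\Big(1+\frac{c_{add}}m\Big),\qquad K=\min\left\{\Big\lfloor\frac m{4(c_{del}+1)}\Big\rfloor,\ \Big\lceil\sqrt{d/\lambda}\,\Big\rceil\right\},$$

with $d/0=\infty$. If $K=0$ or $\Gamma=d$, return $\bigcup_{h\in\mathcal H}h(x)$. Otherwise set $B=24(1+d/K)$ and proceed as follows.

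**(1) Weight the models.** Given a sequence $\sigma$ of samples, a model that covers $j$ of them has weight $2^{Bj}$. Let $A_\sigma(x)$ contain $y$ if the models covering $(x,y)$ hold at least a fraction $2^{-B}$ of the total weight.

**(2) Walk through the mistakes.** Start from the empty sequence $\sigma_0$. Suppose $A_{\sigma_t}$ misses $b$ samples of $\mathbb D'$. With probability $m/(m+b)$, set $\sigma_{t+1}=\sigma_t$. Otherwise append one of the $b$ missed samples, chosen uniformly.

**(3) Prediction set construction.** Let $\tau$ be independent and uniform on $\{0,\dots,K-1\}$. Return

$$\big\{y:\ \Pr[y\in A_{\sigma_\tau}(x)]\ge2^{-2-\lambda(K-1)}\big\}.\tag{2}$$

The probability in (2) is evaluated exactly, so `WalkCP` is deterministic.

### 3.3 Coverage and Size Guarantees

*All proofs are deferred to Appendices A and B.*

#### 3.3.1 Model-Agnostic Guarantees

Write $(k)_n=k(k-1)\cdots(k-n+1)$.

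**Theorem 3.1** (Guarantee of `VoteCP`). *Let $A$ have miscoverage at most $\beta$, and let $N-c_{del}\ge n$. Then `VoteCP` has size $S$ and, whenever the denominator is positive,*

$$\mathrm{Err}\le\frac{\beta\,(N)_n}{(N-c_{del})_n-\frac s{S+1}(N-c_{del}+c_{add})_n}.\tag{3}$$

**Remark:** Let $c_{add}=\lfloor aN\rfloor$ and $c_{del}=\lfloor rN\rfloor$, and define

$$\alpha=\frac{S+1}s\Big(\frac{1-r}{1-r+a}\Big)^n.\tag{4}$$

If $\alpha>1$, then (3) tends to $\frac{\alpha}{\alpha-1}\cdot\frac{\beta}{(1-r)^n}$ as $N\to\infty$.

To compare this with all other defenses, define the minimax certified miscoverage

$$\mathcal E_N=\sup_A\ \inf_{\mathbb C}\ \sup_P\ \mathrm{Err}(\mathbb C).$$

Here $A$ ranges over $(n,s)$ base predictors on any spaces, and $\mathbb C$ over defenses of size $S$. The data are i.i.d. from $P$, which ranges over the distributions on which $A$ has miscoverage at most $\beta$. The defense may depend on $A$ in any way.

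The answer involves a decoding problem in which $N$ does not appear. Let $L=S+1$. Call distributions $P_1,\dots,P_L$ on a finite set $U$ *$(a,r)$-confusable* if a single nonnegative measure $\mu$ satisfies

$$\sum_u\big(\mu(u)-P_y(u)\big)_+\le a,\qquad\sum_u\big(P_y(u)-\mu(u)\big)_+\le r\qquad\text{for all }y\in[L].\tag{5}$$

An *$(n,s)$ decoder* $\psi$ maps $U^n$ to subsets of $[L]$ with at most $s$ elements. Its *error* is $\max_yP_y^{\otimes n}[y\notin\psi]$. Let $\kappa$ be the infimum of this error over all confusable families and all decoders.

**Theorem 3.2** (Exact trade-off between coverage and size). *Fix integers $n,s,S\ge1$ and numbers $a>0$ and $\beta,r\in(0,1)$. Let the budgets be $c_{add}=\lfloor aN\rfloor$ and $c_{del}=\lfloor rN\rfloor$.*

*(i) With the convention $\beta/0=\infty$,*
$$\lim_{N\to\infty}\mathcal E_N=\min\{1,\ \beta/\kappa\}.$$

*(ii) With $\alpha$ as in (4),*
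$$(1-r)^n\Big(1-\frac1\alpha\Big)_+\ \le\ \kappa\ \le\ \bar\kappa:=(1-r)^n\Big[\Big(1-\frac1\alpha\Big)_++\xi\Big].$$
*Here $\xi=\frac1{2\sqrt s}$ if $\alpha\le1$, and $\xi=\min\big\{\frac1{2\sqrt s},\,e^{-s(\alpha-1)^2/(2\alpha)}\big\}$ if $\alpha>1$.*

*(iii) Suppose instead that the defender is given finitely many base predictors, with parameters $(n_j,s_j,\beta_j)$, and that $P$ must satisfy all their miscoverage bounds. Then $\liminf_N\mathcal E_N\ge\min\{1,\ \min_j\beta_j/\bar\kappa_j\}$.*

**Remark:** Part (i) is exact for every $s$. By (ii), `VoteCP` is optimal up to the term $\xi$, which is exponentially small in $s$ for fixed $\alpha>1$. For $\alpha\le1$ and large $s$, the minimax miscoverage is $1$, so the size factor $(1+\frac a{1-r})^n$ is necessary. By (iii), combining predictors with different split sizes or significance levels gains nothing beyond $\xi$. The lower bound uses noiseless labels, and its attack inserts only correctly labeled samples from the support of $P$.

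#### 3.3.2 Model-Specific Guarantees

Theorem 3.2 takes the base predictor as given. We now optimize over the learning procedure as well.

**Theorem 3.3** (Optimal size for $d$-bit models). *There is a universal constant $c_0$ such that the following hold for all $d,s,N\ge1$, all budgets, and all $\epsilon\in(0,1/4]$, with $\Gamma$ as in (1).*

*(i) For every class $\mathcal H$, `WalkCP` has size at most $s\,2^{c_0(1+\Gamma)}$, and*
$$\mathrm{Err}\le\epsilon+\Pr\big[\text{every }h\in\mathcal H\text{ misses more than }\tfrac\epsilon2(N+1)\text{ samples of }\mathbb D\cup\{z^{te}\}\big].$$

*(ii) Suppose $c_{add}+c_{del}+1\le\frac\epsilon4(N+1)$. Modify `WalkCP` to return $\mathbb Y$ unless some model misses at most $\frac\epsilon2(N+1)-c_{del}-1$ samples of $\mathbb D'$. Then $\mathrm{Err}\le\epsilon$ for every exchangeable distribution. The size bound of (i) holds under every attack whenever some model misses at most $\frac\epsilon4(N+1)$ samples of $\mathbb D$.*

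*(iii) There is a class $\mathcal H$ with the following property. If a defense has $\mathrm{Err}\le\epsilon$ on every distribution on which some model has zero miscoverage, then its size is at least $s\,2^{\Gamma/c_0-3}$.*

**Remark:** The square root comes from a balance. If each predictor may output $s2^B$ labels, then about $K=d/B$ clean mistakes suffice to fit it. Insertions dilute each of these $K$ choices by a factor $2^\lambda$. The total cost is $B+\lambda d/B$ bits, which is minimized at $B=\sqrt{d\lambda}$. Part (i) allows $c_{add}>N$. Part (ii) gives coverage that is distribution-free in the usual sense of CP.

#### 3.3.3 Label-Wise Certificates

A certificate that treats labels one at a time must count a label as soon as some attack can bring it into the set. Define the *label-wise size* of a defense as the maximum of $\big|\bigcup_{\mathbb D'\in\mathcal B(\mathbb D)}\mathbb C(\mathbb D',x)\big|$ over all $x$ and all $\mathbb D$ of size $N$.

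**Theorem 3.4** (The cost of label-wise certification). *Let $c=c_{add}+c_{del}$. A defense of label-wise size $S$ for budgets $(c_{add},c_{del})$ can be converted into a defense of size $S$ for budgets $(c,c)$, and conversely. Neither conversion increases the certified miscoverage on any distribution.*

**Remark:** Take $c_{del}=0$, $c_{add}=\lfloor\epsilon N/8\rfloor$, $N\ge d/\epsilon$, and $d$ large. By Theorems 3.3 and 3.4, the optimal size is $s2^{\Theta(\sqrt d)}$, while the optimal label-wise size is $s2^{\Theta(d)}$.

## 4 COMPARISON WITH JOINTCP

**Key differences.** *(i) Objective:* `JointCP` guarantees coverage and places no cap on size. We cap the size and optimize coverage. *(ii) Methodology:* `JointCP` votes twice over disjoint splits. `VoteCP` votes once over overlapping subsamples, at a much higher computational cost. *(iii) Theory:* We prove lower bounds against all deterministic defenses.

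**Comparing the bounds.** Suppose the training-level vote of `JointCP` uses $N/n$ splits and threshold $1/\alpha_0$, and that $rN$ samples are modified. Theorem A.1 of Anonymous (2026) bounds the miscoverage by $\beta/(1-rn-1/\alpha_0)$. If each voter returns at most $s$ labels, the final set has at most $\alpha_0s$ labels. With $S+1=\alpha_0s$, the limit of (3) is $\beta/\big((1-r)^n-1/\alpha_0\big)$.

Theorem 3.2 therefore shows that this vote is optimal to first order in $rn$ when $s$ is large. In particular, no deterministic defense can remove its factor $\alpha_0/(\alpha_0-1)$. Its breakdown at $rn=1-1/\alpha_0$ is avoidable, as Table 1 illustrates.

Table 1: Miscoverage bounds for $n=100$, $\beta=0.02$, $\alpha_0=10$ and $N\to\infty$, computed from the formulas.

| Poisoning rate | 0.5% | 1% | 2% |
|---|---|---|---|
| `JointCP`, training-level vote | 0.050 | void | void |
| `VoteCP`, modifications | 0.040 | 0.075 | 0.613 |
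| `VoteCP`, insertions | 0.024 | 0.027 | 0.073 |

## 5 RELATED WORK

**Voting and robust CP.** Gasparin & Ramdas (2024) give the coverage and size bounds for threshold voting over uncertainty sets, and discuss their tightness for the majority vote itself. RPS and `JointCP` use voting to certify CP against poisoning. To our knowledge, no earlier work determines the set size that an arbitrary certified defense requires.

**Certified defenses.** Partition aggregation is due to Levine & Feizi (2021). The counting of surviving subsamples in Theorem 3.1 follows the bagging certificate of Jia et al. (2021), whose tightness result concerns bagging alone. Wang et al. (2022) conjectured that aggregation is optimal up to constants for point prediction.

**Learning under targeted poisoning.** Gao et al. (2021) formalized this setting. For binary classification, optimal rates were found by Hanneke et al. (2022) in the realizable case, and up to logarithms by Chornomaz et al. (2025) in the agnostic case. The closest precedent for Theorem 3.2 is the proof by Hanneke et al. that deterministic agnostic learners lose a factor of two. It combines a continuity argument with concentration of measure; see also Mahloujifar et al. (2019). Our fixed-point and amplification steps extend that idea. The new ingredient is an embedding that preserves all parameters exactly and needs no label noise.

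**List prediction.** The weights in `WalkCP` are a list version of weighted majority (Littlestone & Warmuth, 1994). Moran et al. (2023) study online prediction with lists. Charikar et al. (2017) use lists to tolerate a corrupted majority, without an adversary who targets the test input.

## 6 CONCLUSION

We determined the minimax set size needed to certify coverage against poisoning: exactly for a given base predictor, and up to constants in the exponent for $d$-bit models. The loss from one round of voting is inherent to deterministic defenses. Charging insertions as if they were modifications is not, and avoiding it reduces the exponent from $d$ to $\sqrt d$.

## A PREREQUISITES

We use three known facts and Kakutani's fixed-point theorem. We write $|\mu|$ for the total mass of a measure, and $\bar\mu=\mu/|\mu|$.

**Lemma 1** (Madiman & Barron, 2007). Let $G_1,\dots,G_M$ be bounded functions of independent variables, where each variable is read by at most two functions. Then $\mathrm{Var}(\sum_iG_i)\le2\sum_i\mathrm{Var}(G_i)$.

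*Proof.* In the orthogonal Hoeffding decomposition, each nonconstant component occurs in at most two of the $G_i$. Apply $(f+g)^2\le2f^2+2g^2$ to each component. □

**Lemma 2** (McDiarmid, 1998). Let $J$ have $k$ independent coordinates, and let $F$ be a set. Then the Hamming distance satisfies $\Pr[J\in F]\cdot\Pr[d_H(J,F)\ge t]\le e^{-t^2/(2k)}$.

**Lemma 3** (Kaas & Buhrman, 1980). A binomial variable with integer mean is at least its mean with probability at least $1/2$.

The next theorem is the main step of the converse. A confusable family makes a single test input hard, but we need a whole fraction $w$ of the inputs to be hard. Those inputs also occur, labeled, in the training data. Moreover, a deterministic defense can extract random bits from the data and from the test input.

**Theorem A.1** (Embedding a confusable family). *Let $P_1,\dots,P_L$ have full support on $U$ and be $(a',r')$-confusable via $\mu$, where $a'<a$ and $r'<r<1$. Let $\psi_j$ be finitely many $(n_j,s_j)$ decoders with errors $e_j$. Let $w\in(0,1]$ satisfy $we_j<\beta_j$ for all $j$.*

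*Then for every large $N$ there are $(n_j,s_j)$ base predictors $A_j$, on common finite spaces, with the following property. For every defense of size $S=L-1$, there is a distribution on which each $A_j$ has miscoverage at most $\beta_j$ and*
$$\mathrm{Err}\ge w-O(N^{-1/3})$$
*for the budgets $c_{add}=\lfloor aN\rfloor$ and $c_{del}=\lfloor rN\rfloor$. The implied constant does not depend on the defense.*

*Proof.* By (5), $1-r'\le|\mu|\le1+a'$. Put $N'=\lfloor|\mu|N\rfloor$ and $\delta=1/(4L)$. In Steps 1–4, $N$ is fixed and an integer $M$ tends to infinity. Implied constants there may depend on $N$ and on the data of the theorem. They never depend on the defense or on the weights $q$ introduced below.

**Step 1: a population with hidden clues.** Identify $U$ with a cyclic group. Let $V=[2M]$. Call $i\in V$ *hard* if $i\le M$, and *easy* otherwise. Draw the following.

- Labels $\theta_i$, independent and uniform on $[L]$ for hard $i$. Set $\theta_i=1$ for easy $i$.
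- Clues $u_{ki}\sim P_{\theta_i}$ for $k,i\in V$, independent given the labels.
- Pads $g_{ki}$ for $k,i\in V$, uniform on $U$ and independent of each other and of everything else.

Define $z_i=(x_i,\theta_i)$, where
$$x_i=\big(i,\ (g_{ik})_{k\ne i},\ (u_{ki}-g_{ki})_{k\ne i}\big).$$
For $k\ne i$, the clue $u_{ki}$ is the sum of one entry of $x_k$ and one entry of $x_i$.

The predictor $A_j$ returns $\{1\}$ if the test index is easy. Otherwise, if a training sample has the same index as the test input, it returns the label of the first such sample. In the remaining case it recovers the $n_j$ clues about the test index and applies $\psi_j$. The spaces and the predictors depend on $M$, but not on the draw.

Let $\mathcal Q$ be the compact convex set of distributions $q$ on $V$ with $q_k=(1-w)/M$ for easy $k$ and $q_k\le w/(\delta M)$ for hard $k$. Every such $q$ has $q_k\le1/(\delta M)$ for all $k$. The data distribution will be the law of $z_k$ for $k\sim q$.

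**Step 2: choosing the population.** Fix a defense $\mathbb C$. For hard $i$ and $J\in V^{N'}$, let $z_J$ be the dataset indexed by $J$, and put
$$G_i(J)=\mathbf 1[\theta_i\notin\mathbb C(z_J,x_i)]\prod_{k\in J}\frac{\bar\mu(u_{ki})}{P_{\theta_i}(u_{ki})},\qquad F_i(q)=\mathbb E_{J\sim q^{\otimes N'}}\,G_i(J).$$
The product counts repeated entries with multiplicity. By full support, $G_i$ and $F_i$ are $O(1)$.

Let $\hat P_{q,i}$ be the law of $u_{ki}$ for $k\sim q$. Call a hard index $i$ *typical* for $q$ if $\|\hat P_{q,i}-P_{\theta_i}\|_1\le M^{-1/8}$. We claim that some draw satisfies the following for **all** $q\in\mathcal Q$:

(a) all but $O(M^{3/4})$ hard indices are typical;

(b) $\frac1M\sum_{i\le M}F_i(q)\ge\frac1L-O(M^{-1/2})$.

For $u\in U$, let $E^u$ be the $2M\times M$ matrix with entries $\mathbf 1[u_{ki}=u]-P_{\theta_i}(u)$. Given the labels, these entries are independent, centered and bounded by one. In the expansion of $\mathbb E\,\mathrm{tr}\big(((E^u)^\top E^u)^2\big)$, a term vanishes unless its two rows or its two columns coincide. Hence $\mathbb E\|E^u\|_{op}^4=O(M^3)$, and
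$$\mathbb E\sum_u\|E^u\|_{op}^2=O(M^{3/2}).\tag{6}$$

Next fix $J$ with distinct entries. Condition on $\theta_k$, $u_{\cdot k}$, $g_{k\cdot}$ and $g_{\cdot k}$ for all $k\in J$. This determines $z_J$.

Take a hard $i\notin J$. The product in $G_i(J)$ is a likelihood ratio. Under the tilted law, $\theta_i$ remains uniform, and the clues $(u_{ki})_{k\in J}$ are i.i.d. from $\bar\mu$ and independent of $\theta_i$. Every other clue in $x_i$ is masked by a uniform pad that was not conditioned on and occurs nowhere else in $x_i$. So $x_i$ is independent of $\theta_i$ under the tilted law. Since $\mathbb C$ returns at most $L-1$ labels, the conditional mean of $G_i(J)$ is at least $1/L$.

The remaining independent variables are the blocks $(\theta_i,u_{\cdot i})$ for $i\notin J$, and the pads $g_{ki}$ for $k,i\notin J$. Among the functions $G_i(J)$ with $i\notin J$, each block is read by at most one and each pad by at most two. By Lemma 1, their sum has conditional variance $O(M)$. The at most $N'$ omitted terms are nonnegative. Therefore
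$$\Delta(J):=\Big(\frac1L-\frac1M\sum_{i\le M}G_i(J)\Big)_+\quad\text{satisfies}\quad\mathbb E\,\Delta(J)=O(M^{-1/2}).$$
Tuples with repeated entries form a fraction $O(1/M)$ of $V^{N'}$, and $\Delta\le1$. So the average $\bar\Delta$ of $\Delta(J)$ over all $J$ also has mean $O(M^{-1/2})$.

By Markov's inequality, there is a draw in which $\bar\Delta$ and the sum in (6) are both at most three times their means. Fix it. For any $q\in\mathcal Q$ we have $\|q\|_2^2\le1/(\delta M)$, so
$$\sum_{i\le M}\|\hat P_{q,i}-P_{\theta_i}\|_1^2\le|U|\sum_u\|E^u\|_{op}^2\,\|q\|_2^2=O(M^{1/2}).$$
This gives (a). Also, $q^{\otimes N'}$ is at most $(2/\delta)^{N'}$ times the uniform distribution. Thus $\mathbb E_{J\sim q^{\otimes N'}}\Delta(J)=O(M^{-1/2})$, which gives (b).

**Step 3: choosing the weights.** For hard $i$, define a measure on $V$ by
$$\nu_i(k)=q_k\,\frac{\mu(u_{ki})}{P_{\theta_i}(u_{ki})}.$$
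If $i$ is typical, then grouping the indices $k$ by the value of $u_{ki}$ and using (5) gives
$$|\nu_i|=|\mu|+o(1),\qquad|(\nu_i-q)_+|\le a'+o(1),\qquad|(q-\nu_i)_+|\le r'+o(1).\tag{7}$$
Hence, for typical $i$ and large $M$,
$$F_i(q)=\Big(\frac{|\nu_i|}{|\mu|}\Big)^{N'}\Pr_{J\sim\bar\nu_i^{\otimes N'}}[\theta_i\notin\mathbb C(z_J,x_i)]\le2\Pr_{J\sim\bar\nu_i^{\otimes N'}}[\theta_i\notin\mathbb C(z_J,x_i)].\tag{8}$$

For every $q\in\mathcal Q$, at least $\delta M$ hard indices satisfy $F_i(q)\ge\delta$. Otherwise (a) and (8) would bound the average of $F_i(q)$ by $\delta+2\delta+o(1)$. This contradicts (b), because $3\delta<1/L$.

Each $F_i$ is continuous in $q$. So the correspondence
$$q\mapsto\arg\max_{q'\in\mathcal Q}\sum_{i\le M}q_i'F_i(q)$$
has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we call $q$ from now on.

The indices with $F_i(q)\ge\delta$ can together hold the whole hard mass $w$. A maximizer therefore puts no mass on any other hard index. By (8), every typical $i$ with $q_i>0$ satisfies
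$$\Pr_{J\sim\bar\nu_i^{\otimes N'}}[\theta_i\notin\mathbb C(z_J,x_i)]\ge\delta/2.\tag{9}$$

**Step 4: the base predictors are accurate.** By (a), the atypical hard indices have total mass $O(M^{-1/4})$. At a typical test index $i$, the training clues are i.i.d. from $\hat P_{q,i}$, and $A_j$ fails only if $\psi_j$ fails on them. This has probability at most $e_j+n_jM^{-1/8}$. So $A_j$ has miscoverage at most $we_j+o(1)$.

Now fix $M$ large enough for Step 3 and for three further conditions: these miscoverages are at most $\beta_j$, the atypical mass is at most $1/N$, and the error terms in (7) are at most $1/N$. This choice does not depend on the defense.

**Step 5: the attack.** From here on, implied constants do not depend on $N$ or $M$. Fix a typical test index $i$ with $q_i>0$, and let $\gamma=|\min(q,\nu_i)|$.

A draw from $q$ can be taken from the normalization of $\min(q,\nu_i)$ with probability $\gamma$. The same holds for a draw from $\bar\nu_i$ with probability $\gamma/|\nu_i|$. Generate the $N$ clean indices and a tuple $J\sim\bar\nu_i^{\otimes N'}$ using one shared sequence of these common draws.

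The numbers of common draws used are binomial. Both means are within $2$ of $\gamma N$, since $\big|N'-|\nu_i|N\big|\le2$. By Chebyshev's inequality, the two datasets share at least $\gamma N-N^{2/3}$ samples with probability $1-O(N^{-1/3})$. In that case, by (7), $z_J$ arises from $\mathbb D$ by at most $r'N+N^{2/3}+3$ deletions and $a'N+N^{2/3}+3$ insertions.

Apply Lemma 2 on the support of $\bar\nu_i$, using (9). Except with probability $\frac2\delta e^{-N^{4/3}/(2N')}$, changing at most $N^{2/3}$ entries of $J$ makes the defense exclude $\theta_i$.

Since $a'<a$ and $r'<r$, the two stages together fit the budgets for large $N$. The test indices covered by this argument have mass at least $w-1/N$. Hence $\mathrm{Err}\ge w-O(N^{-1/3})$. □

## B PROOFS

### B.1 Proof of Theorem 3.1

*Proof.* Let $W$ count the ordered $n$-tuples, drawn from $\mathbb D$ without replacement, on which $A$ misses $z^{te}$. By exchangeability, $\mathbb EW\le\beta(N)_n$.

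Suppose that some attack excludes $y^{te}$ and retains $k\ge N-c_{del}$ clean samples. Then $y^{te}$ has at least $(k)_n-W$ votes. At most $s(k+c_{add})_n$ votes are cast, and $S+1$ labels have at least as many votes as $y^{te}$. Therefore
$$W\ge(k)_n\Big(1-\frac s{S+1}\cdot\frac{(k+c_{add})_n}{(k)_n}\Big).$$
Both factors are nondecreasing in $k$ and positive at $k=N-c_{del}$. So $W$ is at least the denominator of (3), and Markov's inequality finishes the proof. □

### B.2 Proof of Theorem 3.2

*Proof.* **Part (i), upper bound.** Let $\mathrm{miss}_{\mathbb D}(z)$ be the fraction of ordered $n$-tuples, drawn from $\mathbb D$ with replacement, on which $A$ misses $z$. Then $\mathbb E\,\mathrm{miss}_{\mathbb D}(z^{te})\le\beta+n^2/N$.

Given $\mathbb D'$ and $x$, score the label $y$ by the minimum of $\mathrm{miss}_{\tilde{\mathbb D}}(x,y)$ over datasets $\tilde{\mathbb D}$ of size $N$ with $\mathbb D'\in\mathcal B(\tilde{\mathbb D})$. Return the $S$ labels of lowest score.

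Suppose this rule excludes $y^{te}$ for some $\mathbb D'\in\mathcal B(\mathbb D)$. Then $L$ labels have score at most $\mathrm{miss}_{\mathbb D}(z^{te})$. The empirical distributions of their minimizing datasets are $(a,r)$-confusable, via the counting measure of $\mathbb D'$ divided by $N$. Restricting $A(\cdot,x^{te})$ to these $L$ labels gives a decoder of error at most $\mathrm{miss}_{\mathbb D}(z^{te})$. Hence $\mathrm{miss}_{\mathbb D}(z^{te})\ge\kappa$. If $\kappa>0$, Markov's inequality gives $\mathcal E_N\le(\beta+n^2/N)/\kappa$.

**Part (i), lower bound.** Take $0<w<\min\{1,\beta/\kappa\}$. Choose a confusable family and a decoder whose error $e$ satisfies $we<\beta$.

Mix each $P_y$, and also $\mu$, with the uniform distribution on $U$, using weights $1-t$ and $t$. The new family has full support and is $((1-t)a,(1-t)r)$-confusable. The decoder's error is at most $e+nt$. For small $t>0$, Theorem A.1 gives $\liminf_N\mathcal E_N\ge w$.

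**Part (ii), lower bound.** Assume $\alpha>1$, and take any confusable family and decoder. Some label $y$ has $\mu^{\otimes n}[y\in\psi]\le\frac sL|\mu|^n$. Let $k=|\min(P_y,\mu)|$, so that $k\ge1-r$ and $|\mu|\le k+a$. Then
$$P_y^{\otimes n}[y\notin\psi]\ge k^n-\frac sL(k+a)^n=k^n\Big(1-\frac sL\Big(1+\frac ak\Big)^n\Big)\ge(1-r)^n\Big(1-\frac1\alpha\Big).$$

**Part (ii), upper bound.** Put $p=\frac{1-r}{1-r+a}$. A symbol consists of a message and an independent uniform ordering of $[L]$. Under $P_y$, the message announces $y$ with probability $r$. Otherwise it is a subset of $[L]$ that contains $y$, and contains each other label independently with probability $p$.

Let $\mu$ be $1-r+a$ times the law of a symbol whose message is a subset containing each label independently with probability $p$. On subsets that contain $y$, the measures $\mu$ and $P_y$ agree. The other subsets have $\mu$-mass $a$. Thus (5) holds.

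The decoder returns an announced label if there is one. Otherwise it intersects the $n$ subsets and returns up to $s$ survivors, following the ordering in the first symbol. Its error is $(1-r)^n\phi$, where
$$\phi=\mathbb E\Big(1-\frac s{1+Z_0}\Big)_+,\qquad Z_0\sim\mathrm{Bin}(L-1,p^n).$$
Let $Z\sim\mathrm{Bin}(L,p^n)$, which has mean $\alpha s$. Since $1+Z_0$ is the size-biased version of $Z$,
$$\phi=\frac{\mathbb E(Z-s)_+}{\alpha s}=1-\frac1\alpha+\frac{\mathbb E(s-Z)_+}{\alpha s}.$$

Suppose $\alpha\ge1$. The quantity $\mathbb E(s-Z)_+$ is nonincreasing in the success probability. At mean $s$ it equals $\frac12\mathbb E|Z-s|\le\frac12\sqrt s$. By the Chernoff bound it is also at most $s\,e^{-s(\alpha-1)^2/(2\alpha)}$. So $\phi\le1-1/\alpha+\xi$.

Suppose $\alpha<1$. If $s\ge L$, then $\phi=0$. Otherwise $\phi$ is nondecreasing in the success probability, so it is at most its value at $\alpha=1$. That value is at most $1/(2\sqrt s)$.

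**Part (iii).** The family just constructed does not depend on $n$ or $s$. It therefore has decoders of error at most $\bar\kappa_j$ for all $j$ at once. Mix with the uniform distribution as above, and apply Theorem A.1. □

### B.3 Proof of Theorem 3.3

*Proof.* **Part (i), size.** If $K=0$, then $c_{del}+1>\epsilon N/32$, so $\Gamma\ge d/32$. Thus, whenever `WalkCP` returns the union of all models, its size $s2^d$ meets the bound.

In the other case, $|A_\sigma(x)|\le s2^B$. So the probabilities in (2) sum to at most $s2^B$, and the size is at most $s2^{B+2+\lambda(K-1)}$. We have
$$\lambda(K-1)\le\sqrt{d\lambda},\qquad\frac dK\le\frac{8d(c_{del}+1)}m+\sqrt{d\lambda},\qquad\lambda\le8\log_2\Big(1+\frac{c_{add}}{\epsilon N}\Big).$$
Since $\Gamma<d$ in this case, the exponent is $O(1+\Gamma)$.

**Part (i), coverage.** Let $\mathbb D^+=\mathbb D\cup\{z^{te}\}$, and condition on this multiset. The test sample is then a uniformly random member of it. Suppose some model $h^*$ misses at most $4m$ members, and choose $h^*$ as a function of $\mathbb D^+$. We show that the conditional certified miscoverage is at most $\epsilon$. This is clear for the union of all models, so consider the walk.

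Run the walk on $\mathbb D^+$ for $K$ steps. An appended sample is covered by less than a fraction $2^{-B}$ of the weight, so each step at most doubles the total weight. The weight of $h^*$ is therefore at most $2^{d+K}$. Hence at most $(d+K)/B=K/24$ appended samples are covered by $h^*$.

Call $\sigma$ *good* if $A_\sigma$ misses at most $m$ of the samples that $h^*$ covers. If it misses $b^*>m$ of them, the next step appends one with probability at least $b^*/(5m+b^*)>1/6$. The expected number of times $t<K$ at which $\sigma_t$ is not good is thus at most $K/4$. That is,
$$\Pr[\sigma_\tau\text{ is not good}]\le1/4.$$

For each sample $z$ covered by $h^*$, let $f(z)=\Pr[\sigma_\tau\text{ is good and }A_{\sigma_\tau}\text{ misses }z]$. Then $\sum_zf(z)\le m$. Call a sample *exceptional* if $h^*$ misses it or if $f(z)>1/4$. At most $8m=\epsilon(N+1)$ samples are exceptional. It remains to show that no attack excludes a test sample that is not exceptional.

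Such a sample is covered by $A_{\sigma_\tau}$ with probability at least $1/2$. Fix $\mathbb D'\in\mathcal B(\mathbb D)$, and let $R\subseteq\mathbb D^+$ consist of the test sample and the deleted samples. The walk picks a member of $R$ with probability at most $K(c_{del}+1)/m\le1/4$. So the trajectories up to time $\tau$ that avoid $R$ and end by covering $z^{te}$ have total probability at least $1/4$.

Each of these is also a trajectory of the walk on $\mathbb D'$. At every step the numerator of the transition probability is the same. The denominator changes from $m+b$ to at most $m+b+c_{add}\le2^\lambda(m+b)$. There are at most $K-1$ steps. On $\mathbb D'$ these trajectories therefore have probability at least $2^{-2-\lambda(K-1)}$, and the set (2) contains $y^{te}$.

**Part (ii).** If an attack excludes $y^{te}$, its dataset passes the check. Some model then misses at most $4m$ members of $\mathbb D^+$. The conditional bound just proved gives $\mathrm{Err}\le\epsilon$.

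If a model misses at most $2m$ samples of $\mathbb D$, it misses at most $2m+c_{add}\le4m-c_{del}-1$ samples of any reachable dataset. So the check passes under every attack.

**Part (iii).** For $\theta\in\{0,1\}^d$ and $x\in\{0,\dots,2^{d-1}\}^d$, let
$$h_\theta(x)=\{\langle\theta,x\rangle\}\times[s].$$
For a $k$-element set $I\subseteq[d]$, let $x_I$ have entries $1,2,\dots,2^{k-1}$ on $I$ and zeros elsewhere. Then $\langle\theta,x_I\rangle$ encodes the restriction $\theta_I$.

Put $w=4\epsilon$. Under $P_\theta$, the input is $0$ with probability $1-w$. Otherwise it is $x_I$, for a random $I$ specified below. The label is uniform on $h_\theta(x)$, so $h_\theta$ has zero miscoverage.

Suppose that for each test input $x_I$ we can construct a random dataset $\mathbb D'$, without using the second coordinate of the test label, such that:

- $\mathbb D'\in\mathcal B(\mathbb D)$ with probability at least $1/2$;
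- the law of $\mathbb D'$ given $\theta$ does not depend on $\theta_I$.

Draw $\theta$ uniformly. Given $x_I$ and $\mathbb D'$, the test label is uniform on $s2^k$ values. So for some $\theta$, a defense of size $S$ has
$$\mathrm{Err}\ge w\Big(\frac12-\frac S{s2^k}\Big).$$
Then $\mathrm{Err}\le\epsilon$ forces $S\ge s2^{k-2}$. For $k=0$ the two properties hold with $\mathbb D'=\mathbb D$, so we assume $k\ge1$ in both constructions.

*Deletions.* Let $t=\lceil2wN/(c_{del}+1)\rceil$ and $k=\lfloor d/t\rfloor$. Let $I$ be uniform among $t$ disjoint $k$-sets. Obtain $\mathbb D'$ by deleting every sample with input $x_I$. Their expected number is at most $(c_{del}+1)/2$, so Markov's inequality gives the first property. The second holds because the sets are disjoint. Here
$$k+1\ge\frac19\min\Big\{d,\ \frac{d(c_{del}+1)}{\epsilon N}\Big\}.$$

*Insertions.* Let
$$\Lambda=\ln\Big(1+\frac{c_{add}}{wN}\Big),\qquad k=\big\lfloor\min\{d,\sqrt{d\Lambda/2}\}\big\rfloor,\qquad\ell=\lfloor d/k\rfloor.$$
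Then $k/\ell\le2k^2/d\le\Lambda$. Arrange $k\ell$ coordinates in $k$ rows of length $\ell$. Let $I$ contain one independent uniform coordinate from each row.

Given the test input $x_I$, let $\mu$ be the pointwise maximum of $P_{\theta'}$ over all $\theta'$ that agree with $\theta$ outside $I$. This measure does not depend on $\theta_I$. At an input $x_{I'}$, these parameters produce $2^{|I\cap I'|}$ different inner products. Hence
$$|\mu|=1-w+w\,\mathbb E_{I'}2^{|I\cap I'|}=1-w+w\Big(1+\frac1\ell\Big)^k\le1-w+we^\Lambda=1+\frac{c_{add}}N.$$

Let $\mathbb D'$ consist of $N+c_{add}$ independent draws from $\bar\mu$. This gives the second property. Since $\bar\mu\ge\frac N{N+c_{add}}P_\theta$, each draw can be taken from $P_\theta$ with probability $\frac N{N+c_{add}}$. Use the samples of $\mathbb D$ for the first $N$ such draws. By Lemma 3, all of them are used with probability at least $1/2$. In that case $\mathbb D'$ is $\mathbb D$ together with $c_{add}$ insertions, which gives the first property.

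Finally, $\Lambda\ge\frac14\ln\big(1+\frac{c_{add}}{\epsilon N}\big)$ by concavity. So one of the two constructions has $k+1\ge\Gamma/c_0$ for a universal $c_0$, and $S\ge s2^{\Gamma/c_0-3}$. □

### B.4 Proof of Theorem 3.4

*Proof.* Write $\mathcal B_c$ for reachability under the budgets $(c,c)$. For datasets $\mathbb D$ and $\tilde{\mathbb D}$ of size $N$, we claim that
$$\mathcal B(\mathbb D)\cap\mathcal B(\tilde{\mathbb D})\ne\emptyset\iff\tilde{\mathbb D}\in\mathcal B_c(\mathbb D).\tag{10}$$
Let $t=|\mathbb D\setminus\tilde{\mathbb D}|=|\tilde{\mathbb D}\setminus\mathbb D|$. A common reachable dataset $\mathbb D'$ gives $t\le|\mathbb D\setminus\mathbb D'|+|\mathbb D'\setminus\tilde{\mathbb D}|\le c$. Conversely, if $t\le c$, take the common part of the two datasets together with $\min(t,c_{add})$ samples from each difference. This dataset is reachable from both.

Suppose $\mathbb C$ has label-wise size $S$. Pad or truncate the observed dataset, by a fixed rule, to a dataset $\tilde{\mathbb D}$ of size $N$. Return $\bigcup_{\mathbb D'\in\mathcal B(\tilde{\mathbb D})}\mathbb C(\mathbb D',x)$, which has at most $S$ labels.

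Padding deletes nothing, truncation inserts nothing, and at equal sizes the numbers of deletions and insertions agree. So if the observed dataset lies in $\mathcal B_c(\mathbb D)$, then so does $\tilde{\mathbb D}$. By (10), the returned set contains every label that $\mathbb C$ keeps throughout $\mathcal B(\mathbb D)$.

Conversely, suppose $\mathbb C$ has size $S$. On input $\mathbb D'$, return the intersection of the sets $\mathbb C(\tilde{\mathbb D},x)$ over all $\tilde{\mathbb D}$ of size $N$ with $\mathbb D'\in\mathcal B(\tilde{\mathbb D})$. For every $\mathbb D'\in\mathcal B(\mathbb D)$, this is a subset of $\mathbb C(\mathbb D,x)$. So the label-wise size is at most $S$. By (10), it contains every label that $\mathbb C$ keeps throughout $\mathcal B_c(\mathbb D)$. □

## C LIMITATION

First, the results are information-theoretic. `VoteCP` fits about $N^n$ predictors, and `WalkCP` sums over all models and trajectories. We give no efficient implementation and no experiments.

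Second, Theorem 3.2 is asymptotic in $N$ and takes the worst case over base predictors, so particular tasks can be easier. It concerns deterministic defenses with a hard cap on size. It does not cover defenses with their own random seed, or constraints on average size.

Finally, Theorem 3.3 does not determine the constant in the exponent. Its lower bound uses exponentially many labels, as in regression or structured prediction. With few labels, the trivial bound $|\mathbb Y|$ can be smaller.
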